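# OPTIMAL STRATIFICATION OF DIFFUSION PAYOFFS: EXACT ASYMPTOTICS & UNCOMPUTABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, for large $k$, how much variance remains when a payoff driven by Brownian motion is stratified arbitrarily finely along the best $k$ directions. The payoff is a locally Lipschitz, almost surely differentiable function of the terminal state of a smooth diffusion, subject to growth and moment conditions. Asian calls are included, and importance sampling by a change of drift may be applied first.

We prove that $k$ times the residual variance converges, and that $k^3$ times it converges when the noise vector fields commute. We find the first limit in closed form for two-factor models and the second for one-factor models, and we locate both within a factor of two in general. For adaptively chosen directions we find both limits for any number of factors. For fixed directions no general formula of this kind exists. When the number of factors is part of the input, no algorithm can approximate the first limit to a prescribed accuracy, even for polynomial models with rational coefficients.

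## 1 INTRODUCTION

We study the Monte Carlo pricing of payoffs driven by Brownian motion. A standard way to reduce variance is to stratify a few linear functionals of the path, called directions. Quasi-Monte Carlo poses the same choice, since one must decide which functionals receive the leading coordinates. In both cases one wants directions that leave as little variance unexplained as possible.

Glasserman, Heidelberger and Shahabuddin (1998, 1999) combined stratification with importance sampling. They stratified along the optimal drift, and they identified the best single direction for a quadratic approximation of the log-payoff. Their 1998 paper reports a variance ratio of about 1,300 for an Asian call with constant volatility, but only about 13 to 44 with stochastic volatility. This raises two questions. How well could *any* choice of directions do, and can that optimum be computed?

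Later work gives many ways to choose directions; see Imai and Tan (2006), Etoré, Fort, Jourdain and Moulines (2011), Jourdain, Lapeyre and Sabino (2011), and Liu and Owen (2023). These methods do not identify the optimal residual variance of a nonlinear diffusion payoff.

The closest optimality results concern strong approximation of stochastic differential equations. Clark and Cameron (1980) found the barrier caused by Lévy areas, and Müller-Gronbach (2002, 2004) obtained sharp constants for point observations of the path. Hofmann, Müller-Gronbach and Ritter (2002) allowed general linear functionals in approximating the whole trajectory of a scalar equation. Dickinson (2007) solved our problem, with fixed directions, for the second iterated integral of planar Brownian motion. That payoff is a quadratic form with deterministic coefficients.

In this paper we treat nonlinear payoffs of general smooth diffusions and optimize over all directions. Theorem 1 gives the asymptotics for fixed directions, and Theorem 2 gives them for adaptive directions. Both rest on a reduction to quadratic forms with *random* coefficients. Theorem 3 shows that this randomness makes the constant for fixed directions uncomputable. Its proof uses the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen (2020).

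## 2 BACKGROUND AND STRATIFICATION RULES

As a running example, take an Asian call with zero interest rate and unit maturity:
$$G=(I_1-K_0)^+,\qquad dI_t=S_t\,dt .$$
In the Black-Scholes model, $dS_t=\sigma S_t\,dW_t$. In a stochastic volatility model,
$$dS_t=\sigma(Y_t)S_t\big(\sqrt{1-\varrho^2}\,dW^1_t+\varrho\,dW^2_t\big),\qquad dY_t=b(Y_t)\,dt+\nu\,dW^2_t . \tag{1}$$

In general, let $W$ be a standard $d$-dimensional Brownian motion on $[0,1]$. We call $d$ the number of factors. For $u\in H=L^2([0,1];\mathbf R^d)$ put $W(u)=\int u'\,dW$. For a subspace $U\subset H$, let $\mathcal F_U$ be generated by the $W(u)$ with $u\in U$.

Under proportional allocation, stratifying along $U$ leaves a variance per sample of at least $\mathbb E\operatorname{Var}(G\mid\mathcal F_U)$. This bound is approached as the strata are refined (Glasserman, Heidelberger and Shahabuddin 1999, Lemma 4.1; Arandjelović and Cheridito 2026). The best that $k$ directions can do is therefore
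$$R_k(G)=\inf_{\dim U\le k}\mathbb E\operatorname{Var}(G\mid\mathcal F_U).$$

An *adaptive rule* chooses $u_j$ as a measurable function of $W(u_1),\dots,W(u_{j-1})$. We may take the directions orthonormal. The observations are then independent standard normals. Given them, $W$ has the conditional law it would have if the realized directions had been fixed in advance (Traub, Wasilkowski and Woźniakowski 1988). So these observations can also be stratified. Let $R_k^{\rm ad}(G)$ be the infimum of the expected conditional variance over rules with $k$ steps.

Importance sampling with drift $\mu\in H$ uses the likelihood ratio
$$L=\exp(-W(\mu)+|\mu|^2/2).$$
If $\mu$ is one of the directions, the change of measure does not alter the conditional law. The residual variance of the importance sampling estimator is then $\mathbb E[L\operatorname{Var}(G\mid\mathcal F_U)]$, which is the residual variance of $L^{1/2}G$ under the original measure. One extra direction does not affect our asymptotics. We therefore fix $\mu$, possibly zero, and write
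$$R_k=R_k(L^{1/2}G),\qquad R_k^{\rm ad}=R_k^{\rm ad}(L^{1/2}G).$$

## 3 ASYMPTOTICS FOR THE OPTIMAL DIRECTIONS

Let $G=g(X_1)$, where $X$ starts at a fixed point and solves the Stratonovich equation
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dW_t^i .$$
Running averages are included in the state.

**Assumption 1**

**(a)** *The $V_i$ are smooth, and they and all their derivatives grow at most polynomially.*

**(b)** *The equation has a nonexplosive flow $X^x_{s,t}$ that is twice continuously differentiable in $x$. For each $p<\infty$, the $L^p$ norms of the flow and of these derivatives are bounded by a polynomial in $|x|$, uniformly in $0\le s\le t\le1$.*

**(c)** *For some $C$, $|g(x)-g(y)|\le C(1+|x|+|y|)^C|x-y|$. Almost surely, $g$ is differentiable at $X_1$.*

Part (b) holds when the Itô coefficients have bounded derivatives of all positive orders (Kunita 1990). The assumption covers the Black-Scholes Asian call. Because $S$ is an explicit exponential, it also covers (1) when $|\varrho|<1$, $\sigma$ is positive and bounded, and all derivatives of $\sigma$ and $b$ are bounded.

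Let $\Phi_t$ be the derivative of $x\mapsto X^x_{t,1}$ at $X_t$, and let $[\cdot,\cdot]$ denote the Lie bracket. We consider two cases, indexed by $r$, and define a random $d\times d$ matrix $\Omega_t$ in each.

*Case $r=1$.* For any model, define the antisymmetric matrix
$$(\Omega_t)_{ij}=L^{1/2}\,\nabla g(X_1)\,\Phi_t\,[V_i,V_j](X_t).$$

*Case $r=2$.* If $[V_i,V_j]=0$ for all $1\le i,j\le d$, as always happens when $d=1$, define the symmetric matrix
$$(\Omega_t)_{ij}=L^{1/2}\,\nabla g(X_1)\,\Phi_t\,[V_i,[V_j,V_0]](X_t).$$

In either case put $\Sigma_t=\mathbb E[\Omega_t\Omega_t']$ and
$$c_0=\frac1{2(2r-1)}\left(\frac1\pi\int_0^1\operatorname{tr}\Sigma_t^{1/(2r)}\,dt\right)^{2r}.$$

**Theorem 1** *Suppose Assumption 1 holds. In either case the limit $c=\lim_k k^{2r-1}R_k$ exists, and $c_0\le c\le2c_0$. Moreover $c=c_0$ if $(r,d)=(1,2)$ or $(r,d)=(2,1)$. Explicitly, for two factors, with $\omega_t=(\Omega_t)_{12}$,*
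$$kR_k\to\frac2{\pi^2}\left(\int_0^1(\mathbb E\,\omega_t^2)^{1/2}dt\right)^2, \tag{2}$$
*and for one factor, with $\omega_t=\Omega_t$,*
$$k^3R_k\to\frac1{6\pi^4}\left(\int_0^1(\mathbb E\,\omega_t^2)^{1/4}dt\right)^4. \tag{3}$$

Let $\Omega_t^\pm\succeq0$ be the positive and negative parts of the Hermitian matrix $\mathrm i\,\Omega_t$ if $r=1$, and of $\Omega_t$ if $r=2$.

**Theorem 2** *Suppose Assumption 1 holds. In either case, and for every $d$,*
$$k^{2r-1}R_k^{\rm ad}\to c_{\rm ad}=\frac{\mathbb E[\Theta_+^{2r}+\Theta_-^{2r}]}{2(2r-1)},\qquad \Theta_\pm=\frac1\pi\int_0^1\operatorname{tr}(\Omega_t^\pm)^{1/r}dt. \tag{4}$$
*For $r=1$, with $\|\cdot\|_*$ the sum of the singular values,*
$$c_{\rm ad}=\frac1{4\pi^2}\,\mathbb E\left(\int_0^1\|\Omega_t\|_*\,dt\right)^2\le\frac c2 .$$

**Remark 1:** The proof of (2) and (3) is constructive. Cut $[0,1]$ into many intervals and use the lowest sine and cosine modes on each. The number of modes per unit time near $t$ should be approximately proportional to $(\mathbb E\,\omega_t^2)^{1/(2r)}$. Spend a small fraction of the budget on piecewise affine functions, and add a bounded number of further directions. Such choices come arbitrarily close to $c$.

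**Remark 2:** For the planar Lévy area, $\omega_t=1$ when $\mu=0$. A uniform grid leaves variance $1/(2k)$. The best fixed directions leave $2/(\pi^2k)$ asymptotically, which is the case treated by Dickinson (2007). Adaptive directions leave $1/(\pi^2k)$.

**Remark 3:** The constants are positive unless $\Omega$ vanishes almost everywhere, and this condition does not involve $\mu$. A drift can improve the constant but cannot improve these orders.

For the Asian call with $\mu=0$, computing the brackets gives
$$\omega_t=\sigma^2S_t\,\mathbf 1\{I_1>K_0\}$$
in the Black-Scholes model, and
$$\omega_t=-\nu\sqrt{1-\varrho^2}\,\sigma'(Y_t)\,\mathbf 1\{I_1>K_0\}\int_t^1S_u\,du$$
in model (1). The optimal residual variance thus has order $k^{-3}$ in the first model. In the second it has order $k^{-1}$ unless $\omega$ vanishes. No choice of drift or directions, even an adaptive one, removes this gap.

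The proofs of Theorems 1 and 2 are given in Appendix A. They reduce the payoff to the following model. For a symmetric Hilbert-Schmidt operator $K$ on $H$ with eigenpairs $(\lambda_j,e_j)$, let
$$q(K)=\tfrac12\sum_j\lambda_j\big(W(e_j)^2-1\big).$$
This is linear in $K$. For an interval $I=[\alpha,\beta]$, let $A_I$ be the operator on $L^2(I)$ with kernel
$$A_I(s,t)=\tfrac12\operatorname{sgn}(t-s)\quad(r=1),\qquad A_I(s,t)=\beta-\max(s,t)\quad(r=2).$$

A *simple payoff* is $q(K)$ with
$$K=\bigoplus_b\Omega_b\otimes A_{I_b}. \tag{5}$$
Here the $I_b$ are finitely many intervals partitioning $[0,1]$. The matrices $\Omega_b$ are antisymmetric if $r=1$ and symmetric if $r=2$. They have all moments and are functions of finitely many Wiener integrals. Their random entries are taken outside $q$ by linearity. The *step process* of the payoff equals $\Omega_b$ on $I_b$.

**Proposition 1** *Suppose Assumption 1 holds. There is a constant $C$ such that, for each $\epsilon\in(0,1)$, some simple payoff $G_\epsilon$ with step process $\Omega^\epsilon$ satisfies*
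$$\sup_t\mathbb E|\Omega_t-\Omega^\epsilon_t|^2\le C\epsilon^2,\qquad\limsup_k k^{2r-1}R_k(L^{1/2}G-G_\epsilon)\le C\epsilon^2 .$$

This proposition is proved in Appendix B.

## 4 COMPUTATIONAL ISSUES

Theorem 1 leaves a factor of two in $c$ for general $d$. One might expect to close it by solving a finite-dimensional optimization problem at each time and frequency. The next result rules this out.

Given rational antisymmetric $d\times d$ matrices $\Omega_1,\dots,\Omega_n$ with $n\le d$, let
$$G=\sum_{a=1}^nW^a_1\cdot\frac12\int_0^1W_t'\,\Omega_a\,dW_t . \tag{6}$$
This is a quadratic function of the terminal state of a diffusion with affine vector fields, so Assumption 1 holds. It is also a simple payoff.

**Theorem 3** *No algorithm, given $d$, the matrices in (6) and a rational $\epsilon>0$, always returns a number within $\epsilon$ of $\lim_kkR_k(G)$.*

The proof is given in Appendix C. When $K$ is deterministic, its leading eigenvectors are optimal. When $K$ is random, one subspace must serve several noncommuting operators. A direction may combine different factors at different frequencies, and many frequencies carry almost the same weight. The unknowns are therefore matrices of unbounded size, and we use them to encode strategies for an entangled two-player game. An adaptive rule avoids the difficulty by observing $K$ first.

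Our results concern continuous time, large $k$ and arbitrarily fine strata. They do not count the work needed to generate the directions. Discontinuous payoffs and the untruncated Hull-White model are outside Assumption 1. Theorem 3 makes no claim for a fixed number of factors.

## APPENDIX A

Throughout, $\|\cdot\|$ is the Hilbert-Schmidt norm and $Q=I-P$. The first lemma follows a standard perturbation method for eigenvalue asymptotics (Birman and Solomjak 1987).

**Lemma 1** *Suppose $k^{2r-1}R_k(G_\epsilon)\to c_\epsilon$ for each $\epsilon$, with $c_\epsilon$ bounded. Suppose also that $\limsup_kk^{2r-1}R_k(F-G_\epsilon)\to0$ as $\epsilon\to0$. Then $k^{2r-1}R_k(F)$ and $c_\epsilon$ converge to the same limit. The same holds for $R^{\rm ad}$.*

**Proof of Lemma 1:** Pooling two sets of observations gives
$$R_{k+l}(F_1+F_2)^{1/2}\le R_k(F_1)^{1/2}+R_l(F_2)^{1/2}.$$
Running two rules in succession gives the adaptive version. Take $F_1=G_\epsilon$, $F_2=F-G_\epsilon$ and $l=\lceil\theta k\rceil$. Letting $k\to\infty$, $\epsilon\to0$ and $\theta\to0$ in that order gives
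$$\limsup_k k^{2r-1}R_k(F)\le\liminf_\epsilon c_\epsilon .$$
Exchanging $F$ and $G_\epsilon$ gives $\limsup_\epsilon c_\epsilon\le\liminf_kk^{2r-1}R_k(F)$. □

We need two elementary facts. First, suppose orthonormal directions $u_j$ have been observed, adaptively or not, and $K$ is a function of the observations. Let $P$ project onto their span and put $\bar w=\sum_jW(u_j)u_j$. Conditionally,
$$q(K)=\text{known}+W(QK\bar w)+q(QKQ), \tag{7}$$
so the conditional variance is $|QK\bar w|^2+\frac12\|QKQ\|^2$.

Second, the singular values of $A_I$ are $|I|/((2j-1)\pi)$, each twice, if $r=1$. They are $|I|^2/((j-\frac12)\pi)^2$ if $r=2$. In both cases the number exceeding $y$ is $|I|y^{-1/r}/\pi+O(1)$. If a nonincreasing nonnegative sequence has $\Theta y^{-1/r}+O(1)$ terms exceeding $y$, then
$$k^{2r-1}\sum_{j>k}\lambda_j^2\to\frac{\Theta^{2r}}{2r-1}. \tag{8}$$

**Lemma 2** *The conclusions of Theorem 1 hold for a simple payoff, with $\Omega$ its step process.*

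**Proof of Lemma 2:** Write $K=\sum_a\xi_aK_a$, a finite sum with deterministic $K_a$. The $\xi_a$ are $\mathcal F_{U_0}$-measurable for a finite-dimensional $U_0$. Put $U_1=U_0+\sum_aK_aU_0$.

If $U\supset U_1$, then $QK$ vanishes on $U_0$, and the rest of $\bar w$ is independent of $K$. By (7), the residual variance is
$$\rho(P)=\mathbb E\|QKP\|^2+\tfrac12\mathbb E\|QKQ\|^2=\tfrac12\mathbb E\|K-PKP\|^2 . \tag{9}$$
Let $\rho_k$ be the infimum of (9) over all projections of rank at most $k$. Both $\rho$ and the residual variance decrease when the subspace grows, and adjoining $U_1$ costs a bounded number of directions. Hence $\rho_k$ and $R_k$ have the same asymptotics.

*Existence of the limit.* Split each $I_b$ into $n$ equal parts, and define $K^{(n)}$ by (5) on the finer partition with the same step process. By scaling, $K^{(n)}$ is equivalent, through a deterministic unitary map, to a direct sum of $n$ copies of $n^{-r}K$.

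Let $P_n$ project onto the functions that are affine on each small interval. Its rank is $\kappa n$ for a constant $\kappa$. Inspection of the kernels shows that
$$K-K^{(n)}=P_n(K-K^{(n)})P_n .$$
Use $k$ directions in each copy and adjoin the range of $P_n$. This gives $\rho_{n(k+\kappa)}\le n^{1-2r}\rho_k$. By monotonicity,
$$\limsup_jj^{2r-1}\rho_j\le(k+\kappa)^{2r-1}\rho_k$$
for every $k$. Taking the lower limit on the right shows that the limit exists.

*Bounds.* Let $\mathcal C=\mathbb EK^2=\bigoplus_b\Sigma_b\otimes A_{I_b}A_{I_b}'$. From (9),
$$\tfrac12\operatorname{tr}(Q\mathcal C)\le\rho(P)=\tfrac12\operatorname{tr}(Q\mathcal C)+\tfrac12\mathbb E\|QKP\|^2\le\operatorname{tr}(Q\mathcal C).$$
The minimum of $\operatorname{tr}(Q\mathcal C)$ is the sum of the eigenvalues of $\mathcal C$ beyond the $k$th. The eigenvalues of $\mathcal C^{1/2}$ satisfy (8) with $\Theta=\pi^{-1}\int\operatorname{tr}\Sigma_t^{1/(2r)}dt$. Hence $c_0\le c\le2c_0$.

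If $(r,d)=(1,2)$ or $(2,1)$, each block of $K$ is a random scalar times a fixed operator. Then $K$ and $\mathcal C$ have a common deterministic eigenbasis. The minimizing $P$ can be chosen with $QKP=0$, so $c=c_0$. □

**Lemma 3** *The limit (4) holds for a simple payoff.*

**Proof of Lemma 3:** Let $\lambda_j^+$ and $-\lambda_j^-$ be the positive and negative eigenvalues of $K$, in order of decreasing magnitude and padded with zeros. Put
$$T_k=\tfrac12\sum_{j>k}\big((\lambda_j^+)^2+(\lambda_j^-)^2\big),\qquad k_0=\dim U_0 .$$

Append a basis of $U_0$ to any rule with $k$ steps. Then $K$ is known and $Q$ has corank at most $k+k_0$. Eigenvalue interlacing, applied to $K$ and to $-K$, gives $\frac12\|QKQ\|^2\ge T_{k+k_0}$. Thus $R_k^{\rm ad}\ge\mathbb ET_{k+k_0}$.

For the converse, use three rounds.

1. Observe $U_0$, which reveals $K$.
2. For each $j\le k$, the plane spanned by the eigenvectors of $\lambda_j^+$ and $-\lambda_j^-$ contains a unit vector $v_j$ with $\langle v_j,Kv_j\rangle=0$. Observe the direction in that plane orthogonal to $v_j$. If only one of the two eigenvalues is nonzero, observe its eigenvector. These choices can be made measurably. The planes are orthogonal and invariant under $K$, so now $\frac12\|QKQ\|^2\le T_k$.
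3. Observe the direction $QK\bar w$, which reveals the linear term in (7).

Hence $R^{\rm ad}_{k+k_0+1}\le\mathbb ET_k$.

The number of $\lambda_j^\pm$ exceeding $y$ is $\Theta_\pm y^{-1/r}+O(1)$. For $r=2$ this uses the positivity of $A_I$, and for $r=1$ it uses the symmetry of the spectrum of $K$ about zero. Also $\lambda^\pm_j\le Cj^{-r}\max_b|\Omega_b|$. Now (8) and dominated convergence give (4). □

**Proof of Theorems 1 and 2:** The eigenvalues of $\Sigma_t^{1/2}$ are the singular values of the map $v\mapsto\Omega_t'v$ from $\mathbf R^d$ to the square-integrable random vectors. They are therefore Lipschitz in the $L^2$ norm of $\Omega_t$. The eigenvalues of $\Omega_t^\pm$ are Lipschitz in $\Omega_t$. Since $x^{1/r}$ is Hölder with exponent $1/r$, both $c_0$ and $c_{\rm ad}$ are continuous under the approximation in Proposition 1. As $R^{\rm ad}_k\le R_k$, Lemmas 1 to 3 give all the limits and the bounds on $c$.

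For $r=1$ we have $\operatorname{tr}\Omega_t^\pm=\frac12\|\Omega_t\|_*$. With the inverse taken on the range of $\Sigma_t$,
$$\|\Omega_t\|_*\le\|\Sigma_t^{1/4}\|\,\|\Sigma_t^{-1/4}\Omega_t\|.$$
Hence $\mathbb E\|\Omega_t\|_*^2\le(\operatorname{tr}\Sigma_t^{1/2})^2$. Minkowski's inequality gives $c_{\rm ad}\le c_0/2\le c/2$. □

## APPENDIX B

**Proof of Proposition 1:** We use the resampling method of Efron and Stein (1981). Let $n$ be a power of two and $h=1/n$. Let $U_n$ consist of the functions that are affine on each of the $n$ equal cells. It has dimension $2dn$, and $\mathcal F_n=\mathcal F_{U_n}$ records the increment and the time integral of $W$ on each cell.

The remaining noises in the cells are independent of each other and of $\mathcal F_n$. Let $F^{(j)}$ be the value of a functional $F$ after the remaining noise in cell $j$ is resampled. Reveal these noises one at a time. The $j$th martingale difference of $F$ is a conditional expectation of $F-F^{(j)}$, so Burkholder's inequality gives, for $p\ge2$,
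$$\|F-\mathbb E[F\mid\mathcal F_n]\|_p^2\le C_p\sum_j\|F-F^{(j)}\|_p^2. \tag{10}$$

*One cell.* Let the cell be $I=[t,t+h]$. Write $\mathcal B$ for the array of brackets in the definition of $\Omega$. We claim that, in every $L^p$,
$$X_{t+h}=\phi+q\big(\mathcal B(X_t)\otimes A_I\big)+O(h^{r+1/2}), \tag{11}$$
where $\phi$ depends only on $X_t$ and the recorded data of the cell. To see this, use the Stratonovich-Taylor expansion (Kloeden and Platen 1992, Chapter 5) through the terms of size $h^r$. Assumption 1 bounds the remainder. Write $J_\alpha$ for the iterated integrals and $w_s=W_{t+s}-W_t$.

For $r=1$, only the antisymmetric parts of the $J_{ij}$ are unrecorded. They contribute $\frac12\sum_{ij}[V_i,V_j]J_{ij}$, which is the middle term of (11).

For $r=2$, the noise fields commute. Words without the letter 0 therefore contribute polynomials in $w_h$. The integrals $J_0$, $J_{00}$, $J_{i0}$ and $J_{0i}$ are recorded. Put $Z_{ij}=\frac12\int_0^hw^i_sw^j_s\,ds$. Up to recorded terms, the symmetric parts of $J_{ij0}$ and $J_{0ij}$ equal $Z_{ij}$, and $J_{i0j}=-2Z_{ij}$. The coefficient of $Z_{ij}$ is thus
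$$V_iV_jV_0-V_iV_0V_j-V_jV_0V_i+V_0V_iV_j=[V_i,[V_j,V_0]].$$
Centering $Z_{ij}$ gives (11).

*The terminal state.* Put $\Xi_t=\Phi_t\mathcal B(X_t)$. The flow property, the linear equation for the derivative of the flow, and the moment bounds show that $t\mapsto\Xi_t$ is continuous in every $L^p$.

By (11), resampling cell $j$ changes $X_{t+h}$ by $O(h^r)$. The flow after $t+h$ is independent of both starting points. A second-order Taylor expansion and Assumption 1(b) give
$$X_1-X_1^{(j)}=(q-q^{(j)})(\Xi_{t+h}\otimes A_I)+O(h^{r+1/2}), \tag{12}$$
uniformly in $j$. Here $q^{(j)}$ uses the resampled noise and the coefficient $\Xi_{t+h}$ is held fixed. With $\hat X=\mathbb E[X_1\mid\mathcal F_n]$, (10) and (12) give $\|X_1-\hat X\|_p=O(h^{r-1/2})$.

By continuity and martingale convergence, there are $n_0$, an $\mathcal F_{n_0}$-measurable dyadic step process $\Xi^\epsilon$, and an $\mathcal F_{n_0}$-measurable row vector $\Psi$, all with moments of every order, such that
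$$\sup_t\|\Xi_t-\Xi_t^\epsilon\|_{16}\le\epsilon,\qquad\|\nabla g(X_1)-\Psi\|_{8}\le\epsilon .$$
Let $Z$ be the vector of simple payoffs with step process $\Xi^\epsilon$, and put $F=X_1-Z$. For large $n$, the identity $K-K^{(n)}=P_n(K-K^{(n)})P_n$ from Lemma 2 shows that
$$Z-Z^{(j)}=(q-q^{(j)})(\Xi^\epsilon_t\otimes A_I).$$
So (10) and (12) give
$$\|F-\mathbb E[F\mid\mathcal F_n]\|_8\le C(\epsilon+o(1))h^{r-1/2}.$$

*The payoff.* Up to an $\mathcal F_n$-measurable term, $G-\Psi Z$ equals
$$\big[g(X_1)-g(\hat X)-\nabla g(X_1)(X_1-\hat X)\big]+(\nabla g(X_1)-\Psi)(X_1-\hat X)+\Psi\big(F-\mathbb E[F\mid\mathcal F_n]\big).$$
By Assumption 1(c), the first term is $|X_1-\hat X|$ times a factor that tends to zero in probability and is bounded in every $L^p$. The whole expression therefore has $L^4$ norm at most $C(\epsilon+o(1))h^{r-1/2}$.

Set $G_\epsilon=L^{1/2}\Psi Z$. This is a simple payoff with step process $L^{1/2}\Psi\Xi^\epsilon$, and the first assertion follows from Hölder's inequality. Observing $U_n$ and $\mu$ gives
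$$R_{2dn+1}(L^{1/2}G-G_\epsilon)\le C(\epsilon^2+o(1))n^{1-2r}.$$
Monotonicity extends this from powers of two to all $k$, at the cost of a constant factor. □

## APPENDIX C

Call a quantity *computable* if one algorithm approximates it, from its finite rational data, to any prescribed accuracy. Let $\tau$ denote the normalized trace on $N\times N$ matrices. We use the following form of the theorem of Ji et al. (2020); see also Goldbring and Hart (2024).

*From a Turing machine one can compute finitely many nonnegative rationals $w(x,a,y,b)$ with the following property. Consider the supremum of*
$$\sum w(x,a,y,b)\,\tau(\Pi_{xa}\Pi_{yb})$$
*over all $N$ and all complex orthogonal projections with $\sum_a\Pi_{xa}=I$ for each $x$. It equals $1$ if the machine halts, and is at most $1/2$ otherwise.*

**Lemma 4** *For rational coefficients, let $f^*$ be the supremum of*
$$f(B)=\sum_{i<j}\alpha_{ij}\tau(B_iB_j)+\sum_i\alpha_i\tau(B_i)$$
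*over all $N$ and all real symmetric $B_1,\dots,B_n$ with $B_i^2=I$. Then $f^*$ is not computable.*

**Proof of Lemma 4:** Drop the constraints $\sum_a\Pi_{xa}=I$ and subtract the penalty $\Lambda\sum_x\sum_{a\ne b}\tau(\Pi_{xa}\Pi_{xb})$. The new supremum is at least the old one, and we claim that it tends to the old one as $\Lambda\to\infty$.

Near-maximizers satisfy $\|\Pi_{xa}\Pi_{xb}\|^2/N=O(1/\Lambda)$ for $a\neq b$. Make each family exactly orthogonal, one projection at a time. If $F$ is the sum of those already corrected, replace $\Pi$ by the spectral projection of $(I-F)\Pi(I-F)$ for $[\frac12,1]$. This is a nearest projection to that operator. The changes therefore tend to zero in normalized Hilbert-Schmidt norm, uniformly in $N$. Enlarging one projection in each family restores the sum $I$ and cannot lower the objective. This proves the claim.

Put $B=2\Pi-I$ and replace complex matrices by real ones of twice the size. The penalized supremum becomes a rational constant plus an instance of $f^*$. If $f^*$ were computable, trying $\Lambda=1,2,\dots$ would recognize exactly the machines that do not halt. This is impossible. □

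**Lemma 5** *For rational symmetric $m\times m$ matrices $\Gamma,Y_1,Y_2,\dots$, finite in number, let*
$$v=\sup_{N,P}\frac1N\Big[\operatorname{tr}(P\Gamma)+\sum_a\operatorname{tr}(PY_aPY_a)\Big]. \tag{13}$$
*Here $P$ ranges over the orthogonal projections on $\mathbf R^m\otimes\mathbf R^N$, and the matrices act on the first factor. Then $v$ is not computable.*

**Proof of Lemma 5:** The quadratic terms may carry positive rational weights, since these are sums of rational squares. Let
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\kappa=\tfrac35,\qquad\bar\kappa=\tfrac45 .$$
Take $\mathbf R^m=\mathbf R^n\otimes\mathbf R^2$, and let $P_i$ be the $i$th diagonal block of $P$. Expand
$$2P_i-I=I\otimes T_0+\sigma_1\otimes T_1+\sigma_1\sigma_3\otimes T_2+\sigma_3\otimes T_3 . \tag{14}$$
Each $T_j$ has operator norm at most one. Direct calculation gives
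$$\begin{aligned}\varphi_i(P)&:=\tfrac1N\big[\operatorname{tr}(P_i\sigma_1P_i\sigma_1)-\operatorname{tr}P_i+2\kappa\operatorname{tr}(P_i\sigma_3)\big]\\&=\kappa^2-\tfrac1N\big[\|T_3-\kappa I\|^2+\|T_2\|^2+\operatorname{tr}(P_i-P_i^2)\big].\end{aligned}$$
Define $\Delta\ge0$ by $\Delta^2=\sum_i(\kappa^2-\varphi_i(P))$. It vanishes at the projections
$$P(B)=\bigoplus_i\tfrac12(I+\kappa\,\sigma_3\otimes I+\bar\kappa\,\sigma_1\otimes B_i).$$

Every projection $P$ is within $O(\Delta)$ of some $P(B)$ in the norm $\|\cdot\|/\sqrt N$. Indeed, $T_3-\kappa I$, $T_2$ and $P_i-P_i^2$ are $O(\Delta)$. So are the off-diagonal blocks, since $\sum_{j\ne i}\|P_{ij}\|^2=\operatorname{tr}(P_i-P_i^2)$. Square (14) and read off the coefficients of $\sigma_3$ and $I$:
$$T_0T_3+T_3T_0+T_1T_2-T_2T_1=O(\Delta),\qquad T_0^2+T_1^2-T_2^2+T_3^2=I+O(\Delta).$$
Hence $T_0=O(\Delta)$ and $T_1^2=\bar\kappa^2I+O(\Delta)$. Take $B_i=\operatorname{sgn}T_1$, with $\operatorname{sgn}0=1$.

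For $i<j$, let $s=\operatorname{sgn}\alpha_{ij}$, $u=e_i\otimes(1,1)'$, $\tilde u=e_j\otimes(1,s)'$ and $Y=u\tilde u'+\tilde uu'$. At $P=P(B)$,
$$\tfrac1N\operatorname{tr}(PYPY)=2\tau\big((I+\bar\kappa B_i)(I+s\bar\kappa B_j)\big),\qquad\tfrac1N\operatorname{tr}(P_i\sigma_1)=\bar\kappa\,\tau(B_i).$$
Combining such terms gives an objective $\psi$ of the form (13) with $\psi(P(B))=f(B)+\psi_0$, where $\psi_0$ is a known rational.

It follows that $\psi(P)\le f^*+\psi_0+C\Delta$ for a computable $C$ independent of $N$. For rational $\eta>0$, the value $v$ of the objective $\sum_i\varphi_i+\eta\psi$ therefore satisfies
$$0\le v-n\kappa^2-\eta(f^*+\psi_0)\le\sup_{\Delta}(C\eta\Delta-\Delta^2)=C^2\eta^2/4 .$$
An algorithm for $v$ would thus compute $f^*$. □

**Proof of Theorem 3:** We compute $v$ from the constants $c$ of payoffs (6).

*Normalization.* Add $w\operatorname{tr}(P^2-P)$ inside the brackets of (13), with rational $w\ge\sum_a\|Y_a\|_{\rm op}^2$. This does not change $v$, and it makes $\sum_a\operatorname{tr}(DY_aDY_a)\ge0$ for every symmetric $D$. The objective is now convex, so it is at most $v$ for all $0\preceq P\preceq I$.

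This bound persists if each $Y_a$ is replaced by $Y_a\otimes s$, where $s$ is a diagonal matrix of signs. To see this, split $P=P_e+P_o$ into parts that commute and anticommute with $s$. Then $0\preceq P_e\preceq I$, $\operatorname{tr}(P\Gamma)=\operatorname{tr}(P_e\Gamma)$, and the quadratic part is
$$\sum_a\operatorname{tr}(P_eY_aP_eY_a)-\sum_a\operatorname{tr}(P_oY_aP_oY_a).$$
Finally, rescale so that $\|\Gamma\|_{\rm op}\le\frac12$ and $\sum_a\|Y_a\|^2_{\rm op}\le\frac18$.

*A penalized form of $c$.* Let $J$ be the planar rotation by a right angle and $M=J\otimes A_{[0,1]}$, with $r=1$. This operator is symmetric. As $y\to0$, its eigenvalues $a_j$ satisfy
$$\#\{j:|a_j|>y\}=\frac2{\pi y}+O(1),\qquad\sum_{|a_j|\le y}a_j^2=\frac{2y}\pi+O(y^2). \tag{15}$$

Any list of rational symmetric matrices $Y_a$ defines a payoff (6) through $\Omega_a=Y_a\otimes J$, padded with zeros if necessary. Put $K_a=Y_a\otimes M$ and
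$$\mathcal L_z(P)=z^2\operatorname{tr}P+\sum_a\big[\|K_a\|^2-\operatorname{tr}(PK_aPK_a)\big].$$
For a projection, the sum is $2\rho(P)$ by (9). Since $k\rho_k\to c$,
$$z^{-1}\inf_P\mathcal L_z(P)\to\sqrt{8c}\qquad(z\to0). \tag{16}$$
The lower bounds below hold for every finite-rank $P$ with $0\preceq P\preceq I$, and the upper bounds use projections. The padding is therefore harmless.

*Isolating a band of frequencies.* Fix a rational $\delta\in(0,1)$ and write $M_\theta=M\mathbf 1\{|M|>\theta z\}$. For the normalized data, consider the auxiliary loss
$$\widetilde{\mathcal L}_z(P)=\mathcal L_z(P)+\operatorname{tr}\big(Q\,(I+\Gamma)\otimes M_1^2\big)+\operatorname{tr}\big(Q\,I\otimes M_{1+\delta}^2\big). \tag{17}$$
Call an index $j$ *large* if $|a_j|>(1+\delta)z$, and *small* if $|a_j|\le z$. The other $N$ indices form the *band*. Let $P^0$ project onto the large indices. Put $D=P-P^0$, with $m\times m$ blocks $D_{jl}$. Then
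$$\widetilde{\mathcal L}_z(P^0)-\widetilde{\mathcal L}_z(P)=\sum_j\operatorname{tr}(D_{jj}F_j)+2\sum_a\operatorname{tr}(DK_aP^0K_a)+\sum_{a,j,l}a_ja_l\operatorname{tr}(D_{jl}Y_aD_{lj}Y_a).$$
Here $F_j=a_j^2(2I+\Gamma)-z^2I\succeq\frac12a_j^2I$ for large $j$. For small $j$ we have $F_j=-z^2I$, and in the band $F_j=z^2(\Gamma+O(\delta))$.

The middle sum is nonpositive, because $D$ is negative semidefinite on the large indices. Put
$$\Delta^2=\sum_{j\notin\text{band}}\max(a_j^2,z^2)\sum_l\|D_{jl}\|^2 .$$
Since $Q^2\preceq Q$ and $P^2\preceq P$, the large and small indices contribute at most $-\Delta^2/2$ to the first sum.

If a pair of indices is not contained in the band, it has a member $j$ outside the band with $|a_ja_l|\le2\max(a_j^2,z^2)$. Such pairs contribute at most $4\Delta^2\sum_a\|Y_a\|^2_{\rm op}\le\Delta^2/2$ to the last sum.

Only the band remains. There $a_j=\pm z(1+O(\delta))$, so by the normalization step it contributes at most $z^2N(v+O(\delta))$.

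Conversely, take a projection within $\delta$ of optimal in (13). Add copies of it to $P^0$ on the positive and on the negative part of the band. Only boundedly many indices are left over, so this gains $z^2N(v-O(\delta))-o(z)$. By (15), $zN\to2\delta/(\pi(1+\delta))$. Whether the infimum is over projections or over all $0\preceq P\preceq I$, we obtain
$$z^{-1}\inf\widetilde{\mathcal L}_z=\ell_0-\frac{2\delta}\pi v+O(\delta^2)+o(1). \tag{18}$$
Here $\ell_0=\lim z^{-1}\widetilde{\mathcal L}_z(P^0)$ is computable from (15).

*Realizing the extra terms.* The matrices $I+\Gamma$ and $I$ are finite sums of matrices $uu'$ with rational $u$ and $|u|\le1$. So the extra terms in (17) are sums of terms $\operatorname{tr}(Q_uM_\theta^2)$, where $Q_u=u'Qu$ and $\theta\in\{1,1+\delta\}$.

Put $\beta=\delta^2$ and $\bar\theta=\theta(1+\beta)$. For each such term, adjoin $n$ new coordinates to $\mathbf R^m$. For each new coordinate vector $e$, add to the list the two matrices
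$$ee'/\bar\theta\qquad\text{and}\qquad(eu'+ue')/\sqrt{2n}.$$
Choose $n$ so that $2n$ is a square, $n\ge\bar\theta^2$, and
$$(1+\beta)^{-2}+\theta^2(1+1/\beta)/n\le1. \tag{19}$$

Write $E=e'Pe$, $F=e'Pu$ and $P_u=u'Pu$. The coordinate $e$ adds to $\mathcal L_z$ the amount
$$\ell_e=z^2\operatorname{tr}E+\frac{\|M\|^2-\operatorname{tr}(EMEM)}{\bar\theta^2}+\frac{|u|^2\|M\|^2-\operatorname{tr}(EMP_uM)-\operatorname{tr}(FMFM)}n .$$
From $P^2\preceq P$ we get $FF'\preceq E-E^2$. Hence
$$\operatorname{tr}(FMFM)\le\operatorname{tr}\big((E-E^2)M^2\big),\qquad\operatorname{tr}(EMEM)\le\operatorname{tr}(E^2M^2).$$
Let $\check M=M-M_\theta$. Since $M_\theta P_u\check M=-M_\theta Q_u\check M$, the Cauchy-Schwarz inequality gives
$$\operatorname{tr}(EMP_uM)\le|u|^2\|M_\theta\|^2-(1-\beta)\operatorname{tr}(Q_uM_\theta^2)+(1+1/\beta)\operatorname{tr}(E\check M^2).$$
Using $n\ge\bar\theta^2$, these bounds yield
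$$\begin{aligned}\ell_e\ge{}&\Big[z^2\operatorname{tr}E+\bar\theta^{-2}\operatorname{tr}\big((I-E)M^2\big)-\tfrac{1+1/\beta}n\operatorname{tr}(E\check M^2)\Big]\\&+\tfrac1n\big[|u|^2\|\check M\|^2+(1-\beta)\operatorname{tr}(Q_uM_\theta^2)\big].\end{aligned}$$
The first bracket is affine in $E$. By (19), it is minimized at $E=\mathbf 1\{|M|>\bar\theta z\}$, where it equals $\sum_j\min(z^2,a_j^2/\bar\theta^2)$. Summing over the $n$ new coordinates gives
$$\sum_e\ell_e\ge b_z+(1-\beta)\operatorname{tr}(Q_uM_\theta^2),\qquad b_z=n\sum_j\min(z^2,a_j^2/\bar\theta^2)+|u|^2\|\check M\|^2 .$$
Conversely, extend any projection on the original coordinates by the diagonal blocks $E=\mathbf 1\{|M|>\bar\theta z\}$. By (15), this gives
$$\sum_e\ell_e\le b_z+\operatorname{tr}(Q_uM_\theta^2)+O(\beta z)+o(z).$$

Each $b_z/z$ has a limit that is computable from (15). All terms of (17) are nonnegative, and $\inf\widetilde{\mathcal L}_z=O(z)$. So the optimal loss for the enlarged list, less the sum of the $b_z$, differs from $\inf\widetilde{\mathcal L}_z$ by $O(\delta^2z)+o(z)$. By (16) and (18), the constant $c$ of the enlarged list satisfies
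$$\sqrt{8c}=b-\frac{2\delta}\pi v+O(\delta^2).$$
Here $b$ is computable from the data and $\delta$. The implied constant is computable from $\Gamma$ and the original $Y_a$, and does not depend on $\delta$.

An algorithm for $c$ would therefore determine $v$ within $O(\delta)$ for every $\delta$. This contradicts Lemma 5. □
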